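# Local Fréchet Regression via RKHS Embedding: Elementary Proofs of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Fréchet regression (LFR) smooths metric-space-valued responses against a real covariate. Iida, Shiraishi and Ogata (2025) introduced a version that smooths in a reproducing kernel Hilbert space (RKHS) and then returns to the metric space. They proved it consistent through weak convergence of its objective function. In this paper, we replace that argument with a law of large numbers for kernel averages, proved in a few lines, and the triangle inequality. No empirical process theory is used, and the bandwidth condition $nh^4\to\infty$ weakens to $nh\to\infty$. The same law of large numbers and one characteristic function also give their asymptotic normality theorems, without a fourth-moment condition and without quoting the limit theorem for scalar local linear regression.

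## 1. Introduction

When a response takes values in a metric space, its mean is defined by minimizing an expected squared distance [Fréchet (1948)]. [Petersen and Müller (2019)] inserted local linear weights into this minimization and obtained local Fréchet regression. See [Im and Jeon (2026)] for a recent extension and further references.

[Iida, Shiraishi and Ogata (2025)], hereafter [ISO], proposed the LFR$^k$ estimator. It averages the feature vectors of the responses in an RKHS and selects the point whose feature vector is nearest to that average. Their Theorem 2 states that this estimator is consistent. Their Theorems 1 and 3 give the asymptotic normality of linear functionals of a Hilbert-space-valued LFR estimator.

The consistency proof in [ISO], the only one we know of, treats LFR$^k$ as a general M-estimator. It expands a double sum of products of weights, establishes asymptotic equicontinuity, and applies an argmin theorem. Along the way it uses three arguments from [Petersen and Müller (2019)] and five results from [van der Vaart and Wellner (1996)]. The normality proof reduces the problem to Theorem 5.2 of [Fan and Gijbels (1996)].

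In this paper, we prove all three theorems directly, under weaker assumptions. The main simplification is in Theorem 2. Its hypotheses place the target inside the embedded space, and moving an estimate to a nearest point of a set containing the target at most doubles the error. It therefore suffices to show that one random vector converges. That vector is a rational function of five ordinary sample means.

The individual tools are classical.

- Smoothing after an embedding and then projecting is the extrinsic regression of [Lin et al. (2017)], who treat manifolds in Euclidean space and include a local linear version. With an RKHS as the ambient space, the idea goes back to [Weston et al. (2002)].
- Bounding the final error by the error in the Hilbert space is the principle behind the comparison inequality of [Ciliberto, Rudi and Rosasco (2016)].
- Proposition 1 below is the mean and variance calculation of [Parzen (1962)], with an $L^1$ approximation of the kernel of the kind used in [Devroye and Györfi (1985)]. For kernel smoothing of Hilbertian responses, see [Jeon and Park (2020)].
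- The ratio formula for the local linear estimator and its decomposition into bias and noise are standard [Fan and Gijbels (1996)].

Section 2 fixes notation. Section 3 states the law of large numbers and the normality theorem, and Section 4 states the consistency theorem. Section 5 examines its hypotheses for data on manifolds, and Section 6 summarizes. The proofs are in the Appendix. Theorems are numbered as in [ISO], and $\leadsto$ means convergence in distribution.

## 2. Local Fréchet Regression

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, where $X$ is real with density $f$ and $Y$ lies in a metric space $(\Omega,d)$. Fix a point $x$ with $f(x)>0$. Fix also a regular conditional distribution $P_t$ of $Y$ given $X=t$, with which all expectations given $X=t$ are computed.

For a kernel $K$ and a bandwidth $h=h_n>0$, write $K_h=h^{-1}K(\cdot/h)$ and
$$
\mu_j=\mathrm E[K_h(X-x)(X-x)^j],\qquad \hat\mu_j=\frac1n\sum_{i=1}^nK_h(X_i-x)(X_i-x)^j .
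$$
The population and sample weights are
$$
s=K_h(X-x)\frac{\mu_2-\mu_1(X-x)}{\mu_0\mu_2-\mu_1^2},\qquad
s_{in}=K_h(X_i-x)\frac{\hat\mu_2-\hat\mu_1(X_i-x)}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}.
$$
If a denominator vanishes, we set the corresponding weights to $1$. Proposition 1 shows that this convention has no asymptotic effect. In all cases $\mathrm E[s]=n^{-1}\sum_i s_{in}=1$.

**Definition 1** (*Fréchet regression function and LFR estimator* [Petersen and Müller (2019)])**.**
$$
m_\oplus(x)=\operatorname*{arg\,min}_{\omega\in\Omega}\mathrm E[d^2(Y,\omega)\mid X=x],\qquad
\hat l_\oplus(x)=\operatorname*{arg\,min}_{\omega\in\Omega}\frac1n\sum_{i=1}^n s_{in}\,d^2(Y_i,\omega).
$$

## 3. Local Fréchet Regression on a Hilbert Space

Let $Z$ be a separably valued random element of a real Hilbert space, and let $w$ be a real random variable with $\mathrm E[w]=1$ and $\mathrm E[|w|\,\|Z\|^2]<\infty$. Expanding the square around $\bar z=\mathrm E[wZ]$ gives
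$$
\mathrm E[w\|Z-z\|^2]=\mathrm E[w\|Z-\bar z\|^2]+\|z-\bar z\|^2 . \tag{3.1}
$$
Thus $\bar z$ is the unique minimizer of the left side. This applies equally to conditional and empirical distributions. In particular, if $\Omega$ is a Hilbert space, then $\hat l_\oplus(x)=n^{-1}\sum_i s_{in}Y_i$.

Now let $Z$ be a function of $(X,Y)$, with sample values $Z_i$. For $j=0,1,2$, put
$$
U_i=\frac{X_i-x}{h},\qquad \psi_j(u)=u^jK(u),\qquad T_j(Z)=\frac1{nh}\sum_{i=1}^n\psi_j(U_i)Z_i,\qquad a_j=T_j(1).
$$
Then $\hat\mu_j=h^ja_j$ and $\mu_j=h^j\mathrm Ea_j$. The powers of $h$ cancel, so whenever the denominators are nonzero,
$$
\frac1n\sum_{i=1}^n s_{in}Z_i=\frac{a_2T_0(Z)-a_1T_1(Z)}{a_0a_2-a_1^2},\qquad
\mathrm E[sZ]=\frac{\mathrm Ea_2\,\mathrm ET_0(Z)-\mathrm Ea_1\,\mathrm ET_1(Z)}{\mathrm Ea_0\,\mathrm Ea_2-(\mathrm Ea_1)^2}. \tag{3.2}
$$
We pass to the limit in (3.2) under the following condition.

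**(A)** $K$ is a symmetric probability density with $\kappa=\int u^2K(u)\,du<\infty$. The density $f$ is continuous at $x$. Either $f$ is bounded or $K$ has bounded support. Finally, $h\to0$ and $nh\to\infty$.

**Proposition 1.** Assume (A). Then
$$(a_0,a_1,a_2)\to f(x)\,(1,0,\kappa)\quad\text{in }L^1 .$$
Let $Z=\varphi(Y)$, where $\varphi$ is a bounded measurable map into a separable Hilbert space. If $r(t)=\mathrm E[Z\mid X=t]$ is continuous at $x$, then
$$
\Big\|\frac1n\sum_{i=1}^n s_{in}Z_i-r(x)\Big\|=o_P(1),\qquad \big\|\mathrm E[sZ]-r(x)\big\|=o(1).
$$

For the rest of this section, $\Omega$ is a real Hilbert space, not necessarily separable.

**Definition 2** (*Regression model in a Hilbert space* [ISO])**.**
$$
Y=m_\oplus(X)+\sigma(X)\varepsilon . \tag{3.3}
$$
Here $\sigma$ is real-valued, and the noise $\varepsilon$ is independent of $X$, with $\mathrm E\|\varepsilon\|^2=1$ and $\mathrm E\langle\varepsilon,\omega\rangle=0$ for every $\omega\in\Omega$.

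Fix $\omega\in\Omega$, and write $m_\omega(t)=\langle m_\oplus(t),\omega\rangle$ and $v=\mathrm E[\langle\varepsilon,\omega\rangle^2]$. The assumptions are as follows.

**(N1)** $f$ is continuous and positive on a neighborhood $N_x$ of $x$.

**(N2)** $K$ is a square-integrable symmetric probability density that vanishes outside some interval $[-L,L]$.

**(N3)** $h\to0$, $nh\to\infty$ and $nh^5\to0$.

**(O1)** $m_\omega$ is of class $C^2$ on $N_x$.

**(O2)** $v\,\sigma^2(\cdot)$ is continuous on $N_x$.

[ISO] also require positivity in (O2) and a conditional fourth-moment bound, their (O3). We need neither.

**Theorem 1.** In model (3.3), under (N1)–(N3), (O1) and (O2),
$$
\sqrt{nh}\,\Big\{\langle\hat l_\oplus(x)-m_\oplus(x),\omega\rangle-\frac{\kappa}{2}m_\omega''(x)h^2\Big\}
\leadsto\mathcal N\Big(0,\ \frac{\int K^2}{f(x)}\,\sigma^2(x)\,v\Big).
$$

The second assertion of Theorem 1 in [ISO] is the case $\omega=m_\oplus(x)$.

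## 4. Local Fréchet Regression via RKHS Embedding

Let $(\Omega,d)$ again be a metric space. Let $k$ be a positive definite kernel on $\Omega$, with RKHS $H_k$ and feature map $\Phi(\omega)=k(\cdot,\omega)$. Norms in this section are those of $H_k$. By (3.1), the sample and population weighted least squares problems for the response $\Phi(Y)$ have the solutions
$$
\hat l^{H_k}_\oplus(x)=\frac1n\sum_{i=1}^n s_{in}\Phi(Y_i),\qquad \tilde l^{H_k}_\oplus(x)=\mathrm E[s\,\Phi(Y)].
$$
We abbreviate these to $\hat z_n$ and $\tilde z_n$.

**Definition 3** (*LFR$^k$ estimator and its population version* [ISO])**.**
$$
\hat l^k_\oplus(x)\in\operatorname*{arg\,min}_{\omega\in\Omega}\|\hat z_n-\Phi(\omega)\|^2,\qquad
\tilde l^k_\oplus(x)\in\operatorname*{arg\,min}_{\omega\in\Omega}\tilde L^k_n(\omega),
$$
where $\tilde L^k_n(\omega)=\|\tilde z_n-\Phi(\omega)\|^2$.

Any minimizer may be chosen. If the choice is not measurable, probabilities are understood as outer probabilities.

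The assumptions carry the labels of [ISO], with a prime where we keep only part of the original condition.

**(K0′)** $K$ is a symmetric probability density with a finite second moment.

**(L1′)** $f$ is continuous. For every $y$, the law of $X$ given $Y=y$ has a $C^2$ density $g_y$ on $\mathbb R$, and $D=\sup_{t,y}|g_y''(t)|<\infty$. For every open $V\subset\Omega$, the map $t\mapsto P_t(V)$ is continuous at $x$.

**(S1)** $\Omega$ is compact.

**(S2′)** $\Phi$ is continuous.

**(S4′)** $m_\oplus(x)$ exists, and $\Phi(m_\oplus(x))$ minimizes $z\mapsto\mathrm E[\|\Phi(Y)-z\|^2\mid X=x]$ over $H_k$.

**(S5′)** For every $\eta>0$,
$$
\liminf_n\ \inf_{d(\omega,\tilde l^k_\oplus(x))>\eta}\big\{\tilde L^k_n(\omega)-\tilde L^k_n(\tilde l^k_\oplus(x))\big\}>0 .
$$

Each condition follows from its namesake in [ISO]. There, (K0) requires $\int u^4K$, $\int u^4K^4$ and $\int u^6K^2$ to be finite, (L1) also requires $f\in C^2$, and (S2) makes $\Phi$ Lipschitz. The first inequality of (S4) says that $\Phi(m_\oplus(x))$ is a well-separated minimizer in (S4′). Condition (S5) adds uniqueness of the minimizers to (S5′). Their (S3), boundedness of $\Phi$, follows from (S1) and (S2′), as does the existence of the minimizers in Definition 3.

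**Theorem 2.** Assume (K0′), (L1′), (S1), (S2′), (S4′) and (S5′). If $h\to0$ and $nh\to\infty$, then
$$
d\big(m_\oplus(x),\hat l^k_\oplus(x)\big)=o_P(1).
$$

This contains Theorem 2 of [ISO], because $h\to0$ and $nh^4\to\infty$ imply $nh\to\infty$. Their stronger bandwidth condition comes from bounding the double sum in $\|\hat z_n\|^2$ term by term, and our proof never expands that sum.

The remaining theorem is Theorem 1 in the space $H_k$.

**Theorem 3.** Suppose that $\Phi(Y)=\Phi(m_\oplus(X))+\sigma(X)\varepsilon$ is a model of the form (3.3) in $H_k$, and that (N1)–(N3) hold. Let $g\in H_k$ and $v_g=\mathrm E[\langle\varepsilon,g\rangle^2]$. If $g\circ m_\oplus$ is $C^2$ on $N_x$ and $v_g\sigma^2(\cdot)$ is continuous there, then
$$
\sqrt{nh}\,\Big\{\frac1n\sum_{i=1}^n s_{in}g(Y_i)-g(m_\oplus(x))-\frac\kappa2(g\circ m_\oplus)''(x)h^2\Big\}
\leadsto\mathcal N\Big(0,\ \frac{\int K^2}{f(x)}\,\sigma^2(x)\,v_g\Big).
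$$
For $g=k(\cdot,\omega)$, one has $v_g=\mathrm E[\varepsilon(\omega)^2]$.

## 5. Application to Data on Manifolds

Condition (S4′), inherited from [ISO], is restrictive. It holds, for example, for the linear kernel on a compact convex subset of Euclidean space. In general, combining it with (3.1) at $z=0$ gives
$$
\mathrm E[\|\Phi(Y)-\Phi(m_\oplus(x))\|^2\mid X=x]=\mathrm E[k(Y,Y)\mid X=x]-k(m_\oplus(x),m_\oplus(x)).
$$
For the Gaussian kernel, which [ISO] use on the ellipsoid and the torus, the right side is zero and $\Phi$ is injective. The condition then forces $Y=m_\oplus(x)$ almost surely under $P_x$. Hence Theorem 2 does not cover noisy data with this kernel, in either its original form or ours. The same argument nevertheless identifies the limit of the estimator.

**Corollary 1.** Assume (A), (S1) and (S2′), and suppose that $t\mapsto P_t(V)$ is continuous at $x$ for every open $V$. If $\omega\mapsto\mathrm E[\|\Phi(Y)-\Phi(\omega)\|^2\mid X=x]$ has a unique minimizer $m^k_\oplus(x)$ on $\Omega$, then
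$$d\big(m^k_\oplus(x),\hat l^k_\oplus(x)\big)=o_P(1).$$

The limit $m^k_\oplus(x)$ is the RKHS analogue of the extrinsic regression function of [Lin et al. (2017)]. Under these assumptions, LFR$^k$ is consistent for $m_\oplus(x)$ exactly when $m^k_\oplus(x)=m_\oplus(x)$.

## 6. Conclusion

The three theorems of [ISO] follow from the ratio formula (3.2) and the convergence of the sample means in it. Consistency then needs only the triangle inequality, and normality needs only a second-order expansion of a characteristic function. The shorter route also removes the condition $nh^4\to\infty$, the Lipschitz condition on the feature map, and the fourth moment of the response.

## Appendix: Proofs

No result from the references is used below. The complete proof of Theorem 2 consists of A.1 and A.3.

### A.1. Proposition 1

Let $\|\varphi\|\le M$. By (A), each $\psi_j$ is integrable, and there is a constant $B$ such that, for all large $n$, $f(x+hu)\le B$ whenever $K(u)\neq0$. Dominated convergence gives
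$$
\mathrm ET_j(Z)=\int\psi_j(u)f(x+hu)\,r(x+hu)\,du\ \to\ f(x)r(x)\int\psi_j .
$$
Put $\tau=\sqrt{nh}$, and split $T_j(Z)=T'+T''$ into the terms with $|\psi_j(U_i)|\le\tau$ and those with $|\psi_j(U_i)|>\tau$. Independent centered summands are orthogonal in $L^2$, so
$$
\mathrm E\|T'-\mathrm ET'\|^2\le\frac{M^2B}{nh}\int_{|\psi_j|\le\tau}\psi_j^2\le\frac{M^2B}{\tau}\int|\psi_j|\to0 .
$$
By the triangle inequality,
$$
\mathrm E\|T''-\mathrm ET''\|\le2MB\int_{|\psi_j|>\tau}|\psi_j|\to0 .
$$
Hence $T_j(Z)\to f(x)r(x)\int\psi_j$ in $L^1$. The integrals $\int\psi_j$ equal $1,0,\kappa$ for $j=0,1,2$, so the case $Z=1$ is the first assertion.

Both numerators in (3.2) now tend to $\kappa f(x)^2r(x)$, and both denominators tend to $\kappa f(x)^2>0$, the random ones in probability. The other two assertions follow. ∎

### A.2. Theorem 1

Since $\sqrt{nh}\,h^2\to0$, the centering term $\frac\kappa2m_\omega''(x)h^2$ may be dropped. Take $n$ so large that $[x-Lh,x+Lh]$ lies in a fixed compact subinterval of $N_x$. With $\xi=\langle\varepsilon,\omega\rangle$, Taylor's formula gives
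$$
\langle Y-m_\oplus(x),\omega\rangle=m_\omega'(x)(X-x)+R+\sigma(X)\xi ,
$$
where $|R|\le Ch^2$ whenever $|X-x|\le Lh$.

Insert this into (3.2). The linear term contributes zero, because $T_j(X-x)=ha_{j+1}$ for $j=0,1$. The remainder satisfies $|T_j(R)|\le CL^jh^2a_0=o_P((nh)^{-1/2})$. Put $S_j=\sqrt{nh}\,T_j(\sigma(X)\xi)$. The limits of the $a_j$ in Proposition 1 give
$$
\sqrt{nh}\,\langle\hat l_\oplus(x)-m_\oplus(x),\omega\rangle
=\Big(\frac1{f(x)}+o_P(1)\Big)S_0+o_P(1)\,S_1+o_P(1).
$$
By Slutsky's lemma, it remains to prove
$$
S_j\leadsto\mathcal N\Big(0,\ v\,\sigma^2(x)f(x)\int\psi_j^2\Big),\qquad j=0,1. \tag{A-1}
$$

This is trivial if $v=0$. Otherwise $\sigma^2$ is continuous on $N_x$ by (O2). Since $\xi$ has mean $0$ and variance $v$, its characteristic function has the form $1-z^2\rho(z)$, where $|\rho|\le v/2$ and $\rho(z)\to\rho(0)=v/2$ as $z\to0$. By independence, $\mathrm E\,e^{\mathrm i\lambda S_j}=(1-c_n/n)^n$, with
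$$
c_n=\lambda^2\int_{-L}^{L}\psi_j^2(u)\,\sigma^2(x+hu)f(x+hu)\,
\rho\Big(\frac{\lambda\,\psi_j(u)\,\sigma(x+hu)}{\sqrt{nh}}\Big)\,du .
$$
The integrand is bounded by a constant multiple of $K^2$. Dominated convergence gives $c_n\to c=\frac12\lambda^2v\,\sigma^2(x)f(x)\int\psi_j^2$. Thus $\mathrm E\,e^{\mathrm i\lambda S_j}\to e^{-c}$ for every real $\lambda$, and Lévy's continuity theorem gives (A-1). ∎

### A.3. Theorem 2

*Step 1: convergence in $H_k$.* We check the hypotheses of Proposition 1 for $Z=\Phi(Y)$. The set $\Phi(\Omega)$ is compact, so it is bounded and lies in a separable closed subspace.

To see that $f$ is bounded, integrate the Taylor inequality
$$2g_y(t)\le g_y(t+u)+g_y(t-u)+Du^2$$
over $0\le u\le1$. Since $g_y$ is a density, this gives $g_y\le1+D$ for every $y$. Hence $P(X\in I)\le(1+D)|I|$ for every interval $I$, and the continuous density $f$ is at most $1+D$. So (A) holds.

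To see that $r(t)=\int\Phi\,dP_t$ is continuous at $x$, take $\delta>0$ and cover $\Omega$ by finitely many open sets $V_j=\{\omega:\|\Phi(\omega)-\Phi(\omega_j)\|<\delta\}$. Put $W_0=\emptyset$ and $W_j=V_1\cup\dots\cup V_j$. The sets $W_j\setminus W_{j-1}\subset V_j$ partition $\Omega$, so
$$
\sup_t\Big\|r(t)-\sum_j\{P_t(W_j)-P_t(W_{j-1})\}\,\Phi(\omega_j)\Big\|\le\delta . \tag{A-2}
$$
Each $W_j$ is open. Thus $r$ is a uniform limit of functions continuous at $x$, and is itself continuous at $x$.

By (S4′) and (3.1), $r(x)$ equals $\theta:=\Phi(m_\oplus(x))$. Proposition 1 now gives
$$
\|\hat z_n-\theta\|=o_P(1),\qquad\|\tilde z_n-\theta\|=o(1).
$$

*Step 2: return to $\Omega$.* Fix $\eta>0$. Since $\tilde L^k_n\ge0$, (S5′) provides $c>0$ such that, for all large $n$ and all $\omega$,
$$
\|\Phi(\omega)-\tilde z_n\|\le3c\ \Longrightarrow\ d\big(\omega,\tilde l^k_\oplus(x)\big)\le\eta .
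$$
Choose one such $n$ with $\|\tilde z_n-\theta\|\le c$. Then the set $\{\omega:\|\Phi(\omega)-\theta\|\le2c\}$ lies in a closed ball of radius $\eta$. This set does not depend on $n$ and contains $m_\oplus(x)$, so
$$
\|\Phi(\omega)-\theta\|\le2c\ \Longrightarrow\ d(\omega,m_\oplus(x))\le2\eta . \tag{A-3}
$$

For every $n$, the vector $\Phi(\hat l^k_\oplus(x))$ is a nearest point to $\hat z_n$ in $\Phi(\Omega)$, and $\theta\in\Phi(\Omega)$. Therefore
$$
\|\Phi(\hat l^k_\oplus(x))-\theta\|\le\|\Phi(\hat l^k_\oplus(x))-\hat z_n\|+\|\hat z_n-\theta\|\le2\|\hat z_n-\theta\| .
$$
Together with (A-3), this yields
$$
P\big(d(\hat l^k_\oplus(x),m_\oplus(x))>2\eta\big)\le P\big(\|\hat z_n-\theta\|>c\big)\to0 .\qquad∎
$$

### A.4. Theorem 3

Apply Theorem 1 in $H_k$, with response $\Phi(Y)$ and direction $g$. The reproducing property $\langle\Phi(y),g\rangle=g(y)$ turns its hypotheses and conclusion into those stated. It also gives $\langle\varepsilon,k(\cdot,\omega)\rangle=\varepsilon(\omega)$. ∎

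### A.5. Corollary 1

The argument for (A-2) applies unchanged, so Proposition 1 gives $\delta_n:=\|\hat z_n-r(x)\|=o_P(1)$. By (3.1), $m^k_\oplus(x)$ is the unique minimizer of the continuous function $\Delta(\omega)=\|\Phi(\omega)-r(x)\|$. The nearest-point property gives
$$
\Delta(\hat l^k_\oplus(x))\le\|\Phi(\hat l^k_\oplus(x))-\hat z_n\|+\delta_n
\le\|\Phi(m^k_\oplus(x))-\hat z_n\|+\delta_n\le\Delta(m^k_\oplus(x))+2\delta_n .
$$
Fix $\eta>0$. On the compact set $\{\omega:d(\omega,m^k_\oplus(x))\ge\eta\}$, the function $\Delta-\Delta(m^k_\oplus(x))$ is at least some $c>0$. The probability that $\hat l^k_\oplus(x)$ lies in this set is therefore at most $P(2\delta_n\ge c)\to0$. ∎
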